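# Adaptive Defense under Lipschitz Dynamics: Exact Regret Exponents and the Trade-off between Weak and Strong Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent whose observations are attacked would like to adapt to the attacker it actually faces. Liu et al. (2024) formalized this goal as regret minimization against history-dependent policies and showed that it is exponentially hard in general. They asked whether small perturbations and Lipschitz dynamics remove the hardness. We answer this question with matching upper and lower bounds. The answer depends on the *leakage* $\lambda\in[0,1]$, the largest distance between the next-state distributions of two states that the attacker makes look alike. Suppose there are $A$ actions and the attacker uses a Markov perturbation rule that changes fewer than $\Gamma$ times in $T$ episodes. Up to factors polynomial in the problem size and $\log T$, the minimax regret is

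$$\Gamma^{1-\alpha}T^{\alpha},\qquad \alpha=\frac{\log(A/\lambda)}{\log(A/\lambda^2)}.$$

Thus every $\lambda<1$ removes the hardness for a fixed attacker, and no $\lambda>0$ removes it for an arbitrary sequence of attackers. We also determine the Pareto frontier between the regret exponents for weak and strong attacks when the leakage is unknown. Every point on the frontier can be attained while keeping the worst-case value of a robust policy up to a sublinear term. The upper bounds need no knowledge of the MDP, and the lower bounds hold even when it is known.

## 1 Introduction

Most defenses against state-adversarial attacks optimize for the worst attacker (Zhang et al., 2020, 2021; Sun et al., 2022), and they lose reward against milder ones. Liu et al. (2024) proposed to adapt at test time and to measure success by regret. Their method, PROTECTED, runs a bandit algorithm over a pre-trained set of policies.

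They also proved two negative results. No algorithm has regret $\operatorname{poly}(S,A,H)\,T^{a}$ with $a<1$, and a near-optimal policy set may need $2^H$ members. Their regret lower bound lets the attacker confuse states with very different dynamics, which a small perturbation of a smooth system cannot do. They therefore left open whether Lipschitz conditions circumvent the hardness.

The direct use of Lipschitz continuity is to treat the perturbed state as the true one. This incurs a small loss in every episode, and hence linear regret. To remove that loss, the victim must learn what the attacker's displays reveal over several steps. We study the following question:

> *When the dynamics are smooth, how quickly can a victim learn the best response to an unknown attacker, and what does readiness for strong attacks cost against weak ones?*

Our contributions are as follows.

▷ **(1) Online adaptation.** We give an algorithm, FADE (*forgetting-aware adaptive defense*), with regret $\tilde O\big((SA)^{3/2}H^{5/2}\,\Gamma^{1-\alpha}T^\alpha\big)$ against the best history-dependent policy. There is no linear term, and $\alpha$ does not depend on the number of states or the horizon (Theorem 1).

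▷ **(2) Optimal attacks.** We prove a matching lower bound in a known Lipschitz MDP with $8A$ states and logarithmic horizon. The attacker builds a combination lock out of its own perturbations (Theorem 2).

▷ **(3) Weak versus strong attacks.** We characterize the achievable regret exponents when the leakage is unknown. No algorithm is optimal at every strength, and one family of algorithms attains the whole frontier (Theorems 3 and 4).

All results are statistical. We make no claim of computational efficiency.

## 2 Related works

**Adaptive defense.** The closest work is Liu et al. (2024), whose attack model and regret we use. Their upper bound grows with the square root of the number of stored policies and includes a linear approximation term. Engelen et al. (2026) and Lutz et al. (2026) study how to compute small policy sets for uncertain MDPs. Kaplowitz et al. (2026) study equilibria of state-adversarial MDPs with history-dependent policies. Schlisselberg et al. (2026) bound regret when states are observed and transitions are adversarial at a few steps.

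**Partial observability.** A fixed Markov attacker turns the MDP into a POMDP. Combination locks make POMDPs hard in general (Krishnamurthy et al., 2016). Polynomial guarantees are known for revealing or decodable observations (Liu et al., 2022; Efroni et al., 2022; Chen et al., 2022), but an attacker need not provide either.

Another line of work uses filter stability to justify finite windows (Kara and Yüksel, 2022; Golowich et al., 2022). Jordan and Kamgarpour (2026) give an efficient algorithm for discounted POMDPs with positive transition and emission probabilities. Their sample complexity has an exponent that depends on the smallest emission probability, and they show tightness for a fixed window. We assume no positivity and determine the exponent when the window must grow with the accuracy. Exponents involving the ratio of $\log A$ to a decay rate also arise in open-loop planning (Bubeck and Munos, 2010).

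**Techniques we build on.** FADE combines optimistic posterior sampling (Zhang, 2022; Agarwal and Zhang, 2022) with fixed share (Herbster and Warmuth, 1998). Its analysis uses coverability (Xie et al., 2023). Lemma 1 is a form of the binary-input bound of Ordentlich and Polyanskiy (2022). Lemma 2 is in the spirit of the contraction argument of McDonald and Yüksel (2020) and the variance-decay approach of Kim and Mehta (2024).

The frontier in Section 4.3 has the same shape as the one Hadiji (2019) found for bandits of unknown smoothness, following Locatelli and Carpentier (2018). Our selection rule is a form of regret balancing (Abbasi-Yadkori et al., 2020). The main new ingredients are Proposition 1, which keeps the window truncation error from being amplified, and the attack in Section 4.2.

## 3 Preliminaries

**MDP and attacker model.** An MDP has $S$ states, $A\ge2$ actions, horizon $H$, initial distribution $\mu$, transitions $\mathbb T_h(\cdot\mid s,a)$ and rewards $r_h(s,a)\in[0,1]$. A *Markov attacker* $\nu$ displays a state $\hat s_h\sim\nu_h(\cdot\mid s_h)$, using fresh randomness at each step. A threat model restricts the display to a set $\mathcal B(s_h)$, such as a ball of radius $\epsilon$.

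**Policy and value function.** A victim policy $\pi$ chooses $a_h$ from the history $(\hat s_1,a_1,\dots,\hat s_h)$. Its expected return is $J(\pi,\nu)$. After each episode the victim sees the $H$ rewards. It never sees the true states.

**Regret.** In episode $t\le T$ the victim draws a policy $\pi^t$ and the attacker uses $\nu^t$. The attacker may choose $\nu^t$ from the states, displays and actions of earlier episodes, but it does not see the current draw. We define

$$\operatorname{Regret}(T)=\max_\pi\sum_{t=1}^T\big(J(\pi,\nu^t)-J(\pi^t,\nu^t)\big),$$

$$\operatorname{DRegret}(T)=\sum_{t=1}^T\big(\max_\pi J(\pi,\nu^t)-J(\pi^t,\nu^t)\big).$$

The first is the regret of Liu et al., and it is at most the second. The attack has *at most $\Gamma$ phases*, for $1\le\Gamma\le T$, if $\nu^{t+1}\ne\nu^t$ for at most $\Gamma-1$ values of $t$. Liu et al. also allow an attacker to draw a random seed in each episode. This amounts to redrawing a deterministic attacker, so it falls under $\Gamma=T$.

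**Leakage.** For distributions $P,Q$, write $\mathrm{BC}(P,Q)=\sum\sqrt{PQ}$ and $\mathrm{Hel}^2(P,Q)=2-2\,\mathrm{BC}(P,Q)$. Recall that $1-\mathrm{BC}\le\mathrm{TV}\le\mathrm{Hel}$.

**Definition 1 (Leakage).** Two states are *confused at step $h$* if some display has positive probability under both $\nu_h(\cdot\mid s)$ and $\nu_h(\cdot\mid s')$. The leakage of $\nu$ is the maximum of

$$\sqrt{1-\mathrm{BC}\big(\mathbb T_h(\cdot\mid s,a),\mathbb T_h(\cdot\mid s',a)\big)^2}$$

over all $h<H$, all actions $a$, and all pairs $s,s'$ confused at step $h$.

The leakage is below one exactly when confused states always have overlapping next-state distributions. Under a budget $\epsilon$, confused states are within distance $2\epsilon$, which gives the following bounds.

- If transitions are $L$-Lipschitz in total variation and $\rho=2L\epsilon<1$, the leakage is at most $\sqrt{\rho(2-\rho)}<1$.
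- Suppose the next state is any quantization of $f(s,a)+\mathcal N(0,\sigma^2I)$, with $f$ being $L$-Lipschitz in $s$ in the Euclidean norm. Then the squared leakage is at most $1-e^{-L^2\epsilon^2/\sigma^2}$, which is below one for every budget.

We need no continuity of the rewards. For $\lambda\in[0,1)$, set

$$\kappa=\frac{\log A}{\log(1/\lambda)},\qquad \alpha=\frac{1+\kappa}{2+\kappa},\qquad \iota=12HS^2A\log(2HST),\qquad K=H^2A\sqrt{S\iota},$$

with $\kappa=0$ when $\lambda=0$. Note that $K=\tilde O\big((SA)^{3/2}H^{5/2}\big)$.

## 4 The FADE framework

### 4.1 Online adaptation with bounded leakage

A *model* $\theta=(\mu,\mathbb T,r,\nu)$ specifies an MDP and a Markov attacker. Let $\Theta_\lambda$ be the set of models with leakage at most $\lambda$. Write $J_\theta(\pi)$ for the value of $\pi$ in $\theta$, $\pi_\theta$ for an optimal policy, and $V_\theta=J_\theta(\pi_\theta)$.

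After an episode, the victim draws $y_h\sim\mathrm{Bernoulli}(r_h(s_h,a_h))$ independently and forms the record $\mathbf e=(\hat s_h,a_h,y_h)_{h\le H}$. The law of the record is denoted $\mathbb P_\theta^\pi$. It factors as $\pi(\mathbf e)P_\theta(\mathbf e)$, where $\pi(\mathbf e)$ is the product of the action probabilities and $P_\theta$ does not depend on $\pi$.

Split the range $[0,1]$ of each model parameter into $2HST^2$ equal intervals. From every resulting box that meets $\Theta_\lambda$, pick one model of $\Theta_\lambda$. Call this finite set $\tilde\Theta_\lambda$.

> **Algorithm 1: FADE$(\lambda,\eta)$**
>
> Let $\omega^1$ be uniform on $\tilde\Theta_\lambda$. For $t=1,\dots,T$:
>
> 1. Draw $\theta^t\sim\omega^t$, execute $\pi^t=\pi_{\theta^t}$, and form the record $\mathbf e^t$.
> 2. Set $\bar\omega^{t+1}(\theta)\propto\omega^t(\theta)\,e^{\eta V_\theta}\sqrt{P_\theta(\mathbf e^t)}$. If all these weights vanish, set $\bar\omega^{t+1}=\omega^t$.
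> 3. Set $\omega^{t+1}=(1-1/T)\,\bar\omega^{t+1}+(1/T)\,\omega^1$.

Like PROTECTED, this algorithm maintains weights on a finite set of policies. Here each episode updates all the weights through the likelihood, so the regret depends only on the logarithm of their number.

**Theorem 1.** *Let $\lambda\in[0,1)$ and $\eta=\iota/(K(T/\Gamma)^\alpha)$. Against any attack with at most $\Gamma$ phases and leakage at most $\lambda$, Algorithm 1 satisfies*

$$\mathbb E[\operatorname{DRegret}(T)]\le120\,K\,\Gamma^{1-\alpha}T^\alpha .$$

The proof rests on the following inequality. It says that optimistic models are either nearly correct or exposed by the data that their own policies collect.

**Proposition 1.** *Let $\lambda\in[0,1]$ and $\theta_*\in\Theta_\lambda$, and let $m\ge0$ be an integer. Let $\omega$ be a finitely supported distribution on $\Theta_\lambda$. Put*

$$D=\mathbb E_{\theta,\theta'\sim\omega}\,\mathrm{Hel}^2\big(\mathbb P_\theta^{\pi_{\theta'}},\mathbb P_{\theta_*}^{\pi_{\theta'}}\big),$$

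*where $\theta$ and $\theta'$ are independent. Then*

$$\mathbb E_{\theta\sim\omega}\big[V_\theta-J_{\theta_*}(\pi_\theta)\big]\le8H^2\sqrt{SA^{m+1}D}+18H^2S^{3/2}\lambda^m .$$

The integer $m$ is a window length, used only in the analysis. Information older than $m$ steps affects predictions by about $\lambda^m$ on average. Treating windows as states would cost $(SA)^m$ instead of $A^m$. Treating the truncation error as generic misspecification would multiply $\lambda^m$ by $A^{m/2}$. Either loss would change the exponent. We avoid both by grouping histories according to their window and to how likely that window was given the earlier history.

### 4.2 How to attack an adaptive victim optimally?

**Theorem 2.** *Let $A\ge2$, $\lambda\in(0,1)$ and $1\le\Gamma\le T$. There is an MDP with $S=8A$ and $H=O(\log T+1/(1-\lambda))$ with the following property. For every victim, even one that knows the MDP, there is a sequence of deterministic attackers, fixed in advance, with at most $\Gamma$ phases and leakage at most $\lambda$, such that*

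$$\mathbb E[\operatorname{Regret}(T)]\ge\frac{\lambda^2}{96}\,\Gamma^{1-\alpha}T^\alpha .$$

In this MDP, each state contains a fresh random bit, a noisy copy of the previous bit, and the previous action. If the previous action matches a secret key, the attacker displays the product of the two bits. Otherwise it displays noise. The displays look uniform under every policy. Their product predicts the final bit only if the whole key was entered. A key of length $m$ therefore hides a gain of order $\lambda^m$ among $A^m$ candidates.

**Implications.** Theorems 1 and 2 settle the question of Liu et al. in the following form.

- **Fixed attackers.** For $a\in(1/2,1)$, regret $\operatorname{poly}(S,A,H,\log T)\,T^a$ is achievable if and only if $\lambda\le A^{-(1-a)/(2a-1)}$. For fixed $A$, some exponent below one is achievable if and only if $\lambda<1$.
- **Arbitrary sequences.** For $\Gamma=T$, the regret is at least $\lambda^2T/96$ with a logarithmic horizon. No positive leakage bound restores sublinear regret with a polynomial prefactor.
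- **Policy sets.** The instance behind the $2^H$ policy-set bound of Liu et al. has state-independent transitions, so its leakage is zero. Lipschitz dynamics therefore do not give small policy sets. On that same instance, FADE has regret $\tilde O(H^{5/2}\sqrt T)$ against every fixed Markov attacker.
- **POMDPs.** The proof of Theorem 1 never uses that displays are states. With $\Gamma=1$, the two theorems also give the minimax regret exponent for episodic POMDPs with leakage at most $\lambda$. Here $S$ bounds the numbers of both states and observations.

**Remark 1.** The Markov assumption cannot be dropped. An attacker with one bit of memory can generate the noisy copy itself, with any correlation below one. It can then reproduce the lower bound in an MDP whose transitions do not depend on the state.

### 4.3 Defending against weak and strong attacks at once

The victim may not know the leakage. It may also want to keep the guarantee of a robust policy $\pi_0$ in case the attacker changes in every episode. Fix $T\ge2$ and a parameter $\beta\in[1/2,1]$.

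> **Algorithm 2: Adaptation to unknown leakage**
>
> Put $M=\lceil\log_2T\rceil$ and $U=4KT^\beta$. Learner $0$ always plays $\pi_0$. For $m=1,\dots,M$, learner $m$ is FADE$(\lambda_m,\eta)$ with
> $$\lambda_m=\min\{1,AT^{-\beta/m}\},\qquad\eta=\iota/(KT^\beta).$$
> Let $n_j$ be the number of episodes played so far by learner $j$, and let $Y_j$ be the sum of $\sum_h y_h$ over those episodes.
>
> In each episode, run and update only the learner that maximizes $(Y_j+U)/n_j$. This index is $+\infty$ when $n_j=0$.

**Theorem 3.** *Algorithm 2 has both of the following guarantees, for a universal constant $C$.*

*(a) For every $\lambda\in[0,1)$ and every fixed Markov attacker with leakage at most $\lambda$,*

$$\mathbb E[\operatorname{Regret}(T)]\le CK\big(T^\beta\log T+T^{1-\beta/(1+\kappa)}\big).$$

*(b) If $J(\pi_0,\nu)\ge v_0$ for every attacker in the threat model, then against every sequence of such attackers the expected total reward is at least $Tv_0-CKT^\beta\log T$.*

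**Theorem 4.** *Let $A\ge2$, $\lambda\in(0,1)$ and $R\ge1$. There is an MDP with $S=8A$ and $H=O(\log(2R)+1/(1-\lambda))$, and an attacker $\nu^0$ with zero leakage, with the following property. Suppose a victim, which may know the MDP, has expected regret at most $R$ against $\nu^0$ over $T$ episodes. Then against some fixed attacker with leakage at most $\lambda$,*

$$\mathbb E[\operatorname{Regret}(T)]\ge\frac{\lambda^2}{512}\,T\,R^{-1/(1+\kappa)} .$$

**Implications.** Suppose an algorithm has worst-case exponent $\beta\ge1/2$ against zero-leakage attackers, with a polynomial prefactor. Apply Theorem 4 with $R=T^{\beta'}$ and let $\beta'\downarrow\beta$. Its exponent against attackers with leakage at most $\lambda$ is then at least

$$\max\Big\{\beta,\;1-\frac{\beta}{1+\kappa}\Big\}.$$

Algorithm 2 attains this value for all $\lambda$ simultaneously, so these curves form the Pareto frontier. Each curve meets the exponent $\alpha$ of Theorem 1 only where $\alpha=\beta$.

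For example, take $A=2$ and $\lambda=1/2$. The optimal exponent is $2/3$. A victim that insists on $\sqrt T$ regret against zero-leakage attacks must accept $3/4$. By part (b) of Theorem 3, retaining the worst-case value costs nothing further in the exponent.

## 5 Concluding remarks and limitations

We determined when smooth dynamics make adaptive defense statistically possible, at what rate, and with what trade-off between weak and strong attacks. Several limitations remain.

FADE enumerates an exponentially large set of models and plans exactly in each. The state and action spaces are finite, and Theorem 1 needs a bound on $\Gamma$. The upper bounds use per-step rewards after each episode, whereas PROTECTED needs only their sum. The lower bounds hold under either kind of feedback.

The exponent is exact in terms of leakage. If one knows only a total-variation bound $\rho$ between confused transitions, our results place it between $\alpha(\rho)$ and $\alpha(\sqrt{\rho(2-\rho)})$. We have not optimized the polynomial prefactor.

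---

# Appendix A: Theoretical analysis

## A.1 Supporting lemmas

For $0\le h\le H$, let $x=(\hat s_1,a_1,\dots,\hat s_h,a_h)$ be a history and let $z=(y_h,\hat s_{h+1})$ be the next outcome. For $h=0$ we take $z=\hat s_1$, and for $h=H$ we take $z=y_H$. The probability of $x$ factors as $\pi(x)P_\theta(x)$. Write $p_\theta(\cdot\mid x)$ for the conditional law of $z$. Conditional laws on null events are chosen arbitrarily. A subscript $*$ refers to $\theta_*$.

For $h\ge m+1$, write $x=(u,w)$, where the *window* $w$ consists of the last $m+1$ display–action pairs. Let $P_\theta(w\mid s)$ and $P_\theta(w,z\mid s)$ be the likelihoods when the window starts in state $s$. Define

$$W_\theta(w)=\sum_sP_\theta(w\mid s),\qquad q_\theta(z\mid w)=\frac{\sum_sP_\theta(w,z\mid s)}{W_\theta(w)},$$

$$\psi_\theta(w)=\frac12\sum_{s,z}\big|P_\theta(w,z\mid s)-P_\theta(w\mid s)\,q_\theta(z\mid w)\big| .$$

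The likelihood $P_\theta(w,z\mid u)$ is a mixture of the $P_\theta(w,z\mid s)$, with weights given by the belief after $u$. Consequently, for every $u$,

$$P_\theta(w\mid u)\le W_\theta(w),\qquad P_\theta(w\mid u)\,\mathrm{TV}\big(p_\theta(\cdot\mid u,w),q_\theta(\cdot\mid w)\big)\le\psi_\theta(w).\tag{1}$$

For each starting state and action sequence, the likelihoods of the display sequences sum to one. Hence

$$\sum_wW_\theta(w)\le SA^{m+1}.\tag{2}$$

For $h\le m$, let $u$ be empty and put $w=x$, $W_\theta=P_\theta$, $q_\theta=p_\theta$ and $\psi_\theta=0$. Then (1) and (2) still hold.

**Lemma 1.** *Let $Q$ be a kernel whose rows satisfy $1-\mathrm{BC}(Q_s,Q_{\tilde s})^2\le\lambda^2$ for all $s,\tilde s$. Let $s$ have any distribution and let $s'\sim Q_s$. Then $\operatorname{Var}\mathbb E[f(s)\mid s']\le\lambda^2\operatorname{Var}f(s)$ for every $f$.*

*Proof.* The two conditional expectation operators are adjoint on mean-zero functions. It therefore suffices to prove, for every $g$, that

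$$\sum_sp(s)\big[(Q_sg)^2-\lambda^2Q_s(g^2)\big]\le0\quad\text{for all distributions $p$ with }\sum_sp(s)\,Q_sg=0 .$$

The left side is linear in $p$. The vertices of the feasible polytope have at most two support points, and the one-point case is immediate.

For two points, let the rows be $P,P'$ with weights $a,1-a$, and put $\bar P=aP+(1-a)P'$. Since $\bar Pg=0$, Cauchy–Schwarz gives

$$a(Pg)^2+(1-a)(P'g)^2=a(1-a)(Pg-P'g)^2\le a(1-a)\sum\frac{(P-P')^2}{\bar P}\cdot\bar P(g^2).$$

Finally,

$$a(1-a)\sum\frac{(P-P')^2}{\bar P}=1-\sum\frac{PP'}{\bar P}\le1-\mathrm{BC}(P,P')^2,$$

again by Cauchy–Schwarz. ∎

**Lemma 2 (Forgetting).** *Let $\theta\in\Theta_\lambda$. For every policy $\sigma$ acting within the window,*

$$\sum_w\sigma(w)\,\psi_\theta(w)\le\varphi:=\tfrac12S^{3/2}\lambda^m .$$

*Proof.* We may assume $h\ge m+1$. Number the window steps $0,\dots,m$, draw $s_0$ uniformly, and run $\sigma$. Let $\mathcal F_i$ be generated by the displays and actions through step $i$. For $f=\mathbf 1\{s_0=s\}$, put

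$$G_i=\mathbb E[f\mid\mathcal F_i,s_i]-\mathbb E[f\mid\mathcal F_i].$$

Given $\mathcal F_i$, the state $s_i$ lies in a set of pairwise confused states. Moreover, $s_0\to s_i\to s_{i+1}$ is a Markov chain. Thus

$$\tilde G:=\mathbb E[f\mid\mathcal F_i,s_{i+1}]-\mathbb E[f\mid\mathcal F_i]=\mathbb E[G_i\mid\mathcal F_i,s_{i+1}],$$

and Lemma 1 gives $\mathbb E\tilde G^2\le\lambda^2\,\mathbb EG_i^2$.

The next display and action are independent of $s_0$ given $(\mathcal F_i,s_{i+1})$. Therefore $G_{i+1}=\tilde G-\mathbb E[\tilde G\mid\mathcal F_{i+1}]$, and $\mathbb EG_{i+1}^2\le\mathbb E\tilde G^2$. Since $\mathbb EG_0^2\le\operatorname{Var}f\le1/S$, we obtain $\mathbb EG_m^2\le\lambda^{2m}/S$.

The outcome $z$ is independent of $s_0$ given $(\mathcal F_m,s_m)$. By Bayes' rule and Jensen's inequality,

$$\frac1S\sum_{w,z}\sigma(w)\big|P_\theta(w,z\mid s)-P_\theta(w\mid s)q_\theta(z\mid w)\big|=\mathbb E\big|\mathbb E[f\mid w,z]-\mathbb E[f\mid w]\big|\le\mathbb E|G_m|\le\frac{\lambda^m}{\sqrt S}.$$

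Sum over $s$ and multiply by $S/2$. ∎

**Lemma 3.** *For $a,b\ge0$ and distributions $p,q$,*

$$\sum\big(\sqrt{ap}-\sqrt{bq}\big)^2\ge\max\Big\{(\sqrt a-\sqrt b)^2,\ \frac a2\,\mathrm{Hel}^2(p,q)\Big\}.$$

*Proof.* The left side equals $(\sqrt a-\sqrt b)^2+\sqrt{ab}\,\mathrm{Hel}^2(p,q)$. Since $\mathrm{Hel}^2\le2$, this is at least $\frac{a+b}2\mathrm{Hel}^2(p,q)$. ∎

**Lemma 4.** *For a policy $\pi$, define*

$$\delta_h(\theta,\pi)=\sum_x\pi(x)\min\{P_\theta(x),P_*(x)\}\,\mathrm{TV}\big(p_\theta(\cdot\mid x),p_*(\cdot\mid x)\big),$$

*where the sum is over histories of length $h$. Then $|J_\theta(\pi)-J_*(\pi)|\le H\sum_{h=0}^H\delta_h(\theta,\pi)$.*

*Proof.* We have $\min\{P_\theta p_\theta,P_*p_*\}\ge\min\{P_\theta,P_*\}\min\{p_\theta,p_*\}$. So the total variation between the two laws of $(x,z)$ exceeds that between the laws of $x$ by at most $\delta_h$. Dropping $y_h$ and appending the next action does not increase total variation.

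By induction, the two laws of $y_h$ differ by at most $\sum_{j\le h}\delta_j$. The value is $\sum_h\Pr(y_h=1)$, which proves the claim. ∎

## A.2 Proof of Proposition 1

Fix $h$. For a model $\theta\in\Theta_\lambda$, put

$$g_\theta(w)=\mathrm{TV}\big(q_\theta(\cdot\mid w),q_*(\cdot\mid w)\big),\qquad\Psi_\theta=\psi_\theta+\psi_* .$$

Write $\mathbb E_*^\pi$ for expectation under $\theta_*$ and $\pi$. For fixed $u$, the continuation $\pi(\cdot\mid u)$ is a policy within the window, so Lemma 2 applies to it.

**Step 1: passing to windows.** The triangle inequality and (1) give

$$\min\{P_\theta(x),P_*(x)\}\,\mathrm{TV}(p_\theta,p_*)\le P_*(x)g_\theta(w)+P_\theta(u)\psi_\theta(w)+P_*(u)\psi_*(w).$$

Multiply by $\pi(x)$, sum, and apply Lemma 2 for each $u$. This yields

$$\delta_h(\theta,\pi)\le\mathbb E_*^\pi[g_\theta(w)]+2\varphi.\tag{3}$$

**Step 2: cells.** Assign each history with $P_*(u,w)>0$ to the cell $(w,\ell)$, where the integer $\ell\ge0$ is determined by

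$$2^{-\ell-1}W_*(w)<P_*(w\mid u)\le2^{-\ell}W_*(w).$$

The cells depend only on $\theta_*$. Let $d^\pi(w,\ell)$ be the probability of a cell under $\theta_*$ and $\pi$. Then $d^\pi(w,\ell)\le2^{-\ell}W_*(w)$ for every $\pi$, so (2) gives

$$\sum_{w,\ell}\sup_\pi d^\pi(w,\ell)\le2SA^{m+1}.\tag{4}$$

Define the clipped error

$$G_\theta(w,\ell)=\big(g_\theta(w)-2^{\ell+3}\Psi_\theta(w)/W_*(w)\big)_+ .$$

For a history in this cell, write $a=P_*(w\mid u)$. The definition of $\ell$ gives

$$g_\theta(w)-\frac{8\Psi_\theta(w)}a\le G_\theta(w,\ell)\le\Big(g_\theta(w)-\frac{4\Psi_\theta(w)}a\Big)_+ .\tag{5}$$

Lemma 2 shows that $\mathbb E_*^\pi[\Psi_\theta(w)/P_*(w\mid u)]\le2\varphi$. Combining this with (3) and the first inequality in (5),

$$\delta_h(\theta,\pi)\le\sum_{w,\ell}d^\pi(w,\ell)\,G_\theta(w,\ell)+18\varphi.\tag{6}$$

**Step 3: the data control the clipped error.** Put $b=P_\theta(w\mid u)$ and

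$$\chi(u,w)=\sum_z\Big(\sqrt{P_*(w,z\mid u)}-\sqrt{P_\theta(w,z\mid u)}\Big)^2 .$$

We claim that $a\,G_\theta(w,\ell)^2\le4\chi(u,w)$. There are two cases.

- If $b<a/4$, Lemma 3 gives $\chi\ge a/4$. The claim follows from $G_\theta\le1$.
- If $b\ge a/4$, then (1) gives $\mathrm{TV}(p_\theta,p_*)\ge g_\theta-4\Psi_\theta/a$. By (5), $\mathrm{TV}(p_\theta,p_*)\ge G_\theta$. Lemma 3 then gives $\chi\ge\frac a2G_\theta^2$.

Now let $\pi'$ be any policy. The sum $\sum_w\pi'(w\mid u)\chi(u,w)$ is the squared Hellinger distance between the conditional laws of $(w,z)$ given $u$. Apply Lemma 3 to each $u$, and then data processing from the record to $(x,z)$. We obtain

$$\sum_{w,\ell}d^{\pi'}(w,\ell)\,G_\theta(w,\ell)^2\le4\sum_u\pi'(u)P_*(u)\sum_w\pi'(w\mid u)\chi(u,w)\le8\,\mathrm{Hel}^2\big(\mathbb P_\theta^{\pi'},\mathbb P_*^{\pi'}\big).\tag{7}$$

No truncation error appears in (7), so none is amplified in the next step.

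**Step 4: decoupling.** Let $\bar d=\mathbb E_{\theta\sim\omega}d^{\pi_\theta}$. The sums below run over cells with $\bar d>0$. By Cauchy–Schwarz, (4) and (7),

$$\mathbb E_\theta\sum d^{\pi_\theta}G_\theta\le\Big(\mathbb E_\theta\sum\frac{(d^{\pi_\theta})^2}{\bar d}\Big)^{1/2}\Big(\mathbb E_\theta\sum\bar d\,G_\theta^2\Big)^{1/2}\le\sqrt{2SA^{m+1}}\,\sqrt{8D}.$$

By (6), $\mathbb E_\theta\,\delta_h(\theta,\pi_\theta)\le4\sqrt{SA^{m+1}D}+9S^{3/2}\lambda^m$. Lemma 4 and the bound $H(H+1)\le2H^2$ finish the proof. ∎

## A.3 Proof of Theorem 1

Let $\theta_*^t$ be the true model in episode $t$. Define the conditional expected regret

$$\rho_t=V_{\theta_*^t}-\mathbb E_{\theta\sim\omega^t}J_{\theta_*^t}(\pi_\theta)\in[0,H].$$

**Lemma 5.** *Let $\lambda\in[0,1]$, $\eta\le1/H$ and $m\ge0$. Suppose the attack has at most $\Gamma$ phases and leakage at most $\lambda$. With probability at least $1-2/T$, Algorithm 1 satisfies, for all $n\le T$,*

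$$\sum_{t\le n}\rho_t\le\frac{\Gamma\iota}\eta+nF+2H,\qquad\text{where }F=97\eta H^4SA^{m+1}+18H^2S^{3/2}\lambda^m .$$

*Proof.* A model has at most $4HS^2A$ parameters. So $N=|\tilde\Theta_\lambda|\le(2HST^2)^{4HS^2A}$, and $\log N+2\log T+1\le\iota$.

Two models in the same box can be coupled step by step under any policy. Their states, displays, actions and Bernoulli rewards then all agree except with probability $H(S+1)/(2HST^2)\le T^{-2}$. Replace each true model by the representative of its box. This changes the law of the whole interaction by at most $1/T$ in total variation. It changes each $\rho_t$ by at most $2H/T^2$, and it creates no new phases.

It therefore suffices to treat the case $\theta_*^t\in\tilde\Theta_\lambda$, with failure probability $1/T$ and without the term $2H$. Define

$$Z_t=\sum_\theta\omega^t(\theta)\,e^{\eta(V_\theta-V_{\theta_*^t})}\sqrt{P_\theta(\mathbf e^t)/P_{\theta_*^t}(\mathbf e^t)} .$$

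*A lower bound on $\prod Z_t$.* The update gives $Z_t=\omega^t(\theta_*^t)/\bar\omega^{t+1}(\theta_*^t)$. The ratio $\omega^t(\theta_*^t)/\bar\omega^t(\theta_*^{t-1})$ is at least $1-1/T$ when the model does not change. It is at least $1/(NT)$ when the model changes. Telescoping gives

$$\prod_{t\le n}Z_t\ge e^{-1}(NT)^{-\Gamma}.\tag{8}$$

*An upper bound on the conditional mean.* Let $\mathbb E_t$ condition on the past and on $\theta_*^t$, and abbreviate $\theta_*^t$ by $*$. Then

$$\mathbb E_tZ_t=\mathbb E_{\theta,\theta'\sim\omega^t}\Big[e^{\eta(V_\theta-V_*)}\Big(1-\tfrac12\mathrm{Hel}^2\big(\mathbb P_\theta^{\pi_{\theta'}},\mathbb P_*^{\pi_{\theta'}}\big)\Big)\Big].$$

For $|v|\le1$ we have $1/3\le e^v\le1+v+v^2$. With $D$ as in Proposition 1, it follows that

$$\mathbb E_tZ_t\le1-\eta\rho_t+\eta\,\mathbb E_\theta\big[V_\theta-J_*(\pi_\theta)\big]+\eta^2H^2-D/6 .$$

Apply Proposition 1 together with

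$$8\eta H^2\sqrt{SA^{m+1}D}\le D/6+96\eta^2H^4SA^{m+1}.$$

This gives $\mathbb E_tZ_t\le1-\eta(\rho_t-F)\le e^{-\eta(\rho_t-F)}$.

Hence $\prod_{t\le n}Z_te^{\eta(\rho_t-F)}$ is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $T$ with probability at least $1-1/T$. On that event, (8) yields

$$\eta\sum_{t\le n}(\rho_t-F)\le\Gamma\log(NT)+1+\log T\le\Gamma\iota .\qquad∎$$

To prove the theorem, put $n=T/\Gamma$, so that $\eta=\iota/(Kn^\alpha)$. If $\eta>1/H$, then $\sqrt\iota>n^\alpha\ge n^{1-\alpha}$. In that case $K\Gamma n^\alpha\ge HT$, and the claim is trivial.

Otherwise, let $m\ge0$ be the least integer with $\lambda^m\le n^{\alpha-1}=n^{-1/(2+\kappa)}$. For $\lambda>0$ we have $A=\lambda^{-\kappa}$, so minimality gives $A^{m+1}\le A^2n^{2\alpha-1}$. The same bound holds for $\lambda=0$, since then $m\le1$.

Now $\eta H^4SA^2=Kn^{-\alpha}$ and $H^2S^{3/2}\le K$. Therefore $F\le115Kn^{\alpha-1}$. Lemma 5 gives

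$$\mathbb E[\operatorname{DRegret}(T)]=\mathbb E\sum_{t\le T}\rho_t\le K\Gamma n^\alpha+115K\Gamma n^\alpha+4H\le120K\,\Gamma^{1-\alpha}T^\alpha .\qquad∎$$

## A.4 Proof of Theorem 2

**The MDP.** Fix integers $j\ge0$ and $m\ge1$ with $\lambda^{2m}\le1/2$. Put $H=j+m+2$ and $\gamma=\lambda^{m+1}$.

A state is a tuple $(c,d,\xi,b)\in\{\pm1\}^3\times[A]$. Initially the three bits are independent and uniform, and $b=1$. After action $a$, the next state is $(c',c\zeta,\xi',a)$. Here $c'$ and $\xi'$ are uniform signs, $\zeta$ is a sign with mean $\lambda$, and all three are independent.

Only step $H$ has a reward. Fix a surjection $\operatorname{sg}:[A]\to\{\pm1\}$ and set

$$r_H\big((c,d,\xi,b),a\big)=\begin{cases}\frac12+\frac\gamma4&\text{if }b=1,\\[2pt]\mathbf 1\{\operatorname{sg}(a)=c\}&\text{otherwise.}\end{cases}$$

So the victim either *opts out* by playing $a_{H-1}=1$, or guesses $c_H$.

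Two transition distributions under the same action are either equal, or have $\mathrm{BC}=\sqrt{1-\lambda^2}$ and total variation $\lambda$. Hence every attacker has leakage at most $\lambda$.

The instance is Lipschitz in the usual sense. Place the state at $(\epsilon c/2,\epsilon d/2,\epsilon\xi/2,2\epsilon b)\in\mathbb R^4$ with the $\ell_\infty$ norm. The attacks below have budget $\epsilon$, and the transitions are $(\lambda/\epsilon)$-Lipschitz in total variation. Scaling the reward makes its Lipschitz constant as small as desired and scales the regret by the same factor.

**The attackers.** All displays have the form $(\hat c_h,1,1,b_h)$. During the first $j$ steps, the bits $\hat c_h$ spell a fixed label. For a key $k\in[A]^m$, the attacker $\nu^k$ continues as follows:

- $\hat c_{j+1}=c_{j+1}$;
- at step $h=j+1+i$ with $1\le i\le m$, it displays $\hat c_h=c_hd_h$ if $b_h=k_i$, and $\hat c_h=\xi_h$ otherwise;
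- $\hat c_H=c_Hd_H$.

The null attacker $\nu^0$ displays $\hat c_h=c_h$ for $j<h<H$, and $\hat c_H=\xi_H$. When $j=0$, it has zero leakage.

**Lemma 6.** *Fix the action sequence. Under $\nu^0$, the vector $(\hat c_{j+1},\dots,\hat c_H,c_H)$ is uniform. Under $\nu^k$, its likelihood is*

$$2^{-(m+3)}\Big(1+\gamma\,\mathbf 1\{(a_{j+1},\dots,a_{j+m})=k\}\;c_H\prod_{h>j}\hat c_h\Big).$$

*Proof.* The claim for $\nu^0$ is immediate. For $\nu^k$, write $d_h=c_{h-1}\zeta_h$. For $h>j$, set $v_h=c_hd_h$ if step $h$ displays this product, and $v_h=c_h$ otherwise. Given the $\zeta$'s, the map from the $c$'s to the $v$'s is a bijection. So the $v$'s are uniform and independent of the $\zeta$'s and $\xi$'s.

If the key matches, then $\hat c=v$ and $c_H=\prod_{h>j}v_h\prod_{h>j+1}\zeta_h$. The last product has $m+1$ factors and mean $\gamma$.

Otherwise, let $h_0$ be the last step at which $\xi$ is displayed. Then $c_H=v_{h_0}\prod_{h>h_0}v_h\zeta_h$. The bit $v_{h_0}$ is uniform and independent of the displays and of the other factors. Hence the whole vector is uniform. ∎

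Under an adaptive policy, these likelihoods are multiplied by the action probabilities. The optimal value is thus $\frac12+\frac\gamma4$ against $\nu^0$. Against $\nu^k$ it is $\frac12+\frac\gamma2$, attained by entering $k$, not opting out, and guessing $\prod_{h>j}\hat c_h$.

**Lemma 7.** *Consider any victim over $n$ episodes. Let $N$ count the episodes in which it does not opt out, and let $\mathbb E_0$ denote expectation against $\nu^0$.*

1. *Its expected regret against $\nu^0$ is $\frac\gamma4\mathbb E_0N$.*
2. *If $\gamma^2\mathbb E_0N\le A^m/8$, its expected regret against $\nu^k$, averaged over $k$, is at least $\gamma n/16$.*

*Proof.* The first claim holds because every guess against $\nu^0$ has expected reward $1/2$.

For the second, we use the change of measure of Auer et al. (2002). Let $N_k$ count the episodes in which the victim enters $k$ and does not opt out, so that $\sum_kN_k=N$. Let $\mathbb E_k$ denote expectation against $\nu^k$. By Lemma 6, every other episode has expected reward at most $\frac12+\frac\gamma4$, given its displays and actions. So the expected regret against $\nu^k$ is at least $\frac\gamma4(n-\mathbb E_kN_k)$.

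The reward reveals $c_H$ exactly when the victim does not opt out. By Lemma 6 and the chain rule, the KL divergence of the victim's data under $\nu^0$ from that under $\nu^k$ is

$$-\tfrac12\log(1-\gamma^2)\;\mathbb E_0N_k\le\gamma^2\,\mathbb E_0N_k ,$$

where we used $\gamma^2\le1/2$. Pinsker's inequality and Jensen's inequality now give

$$\frac1{A^m}\sum_k\frac{\mathbb E_kN_k}n\le\frac1{A^m}+\sqrt{\frac{\gamma^2\,\mathbb E_0N}{2A^m}}\le\frac34 .\qquad∎$$

To prove the theorem, let $n=\lfloor T/\Gamma\rfloor$ and $j=\lceil\log_2\Gamma\rceil$. Let $m\ge1$ be the least integer with

$$\lambda^{2m}\le1/2\qquad\text{and}\qquad(A/\lambda^2)^m\ge8n .$$

The horizon has the stated size, and $\gamma^2n\le A^m/8$. By minimality, one of three things holds: $m=1$, or $\lambda^{m-1}>1/\sqrt2$, or $\lambda^{m-1}>(8n)^{-1/(2+\kappa)}$. In every case $\gamma\ge\lambda^2n^{\alpha-1}/3$.

Divide the episodes into $\Gamma$ phases of length $n$, extending the last phase to time $T$. Give each phase a distinct label and an independent uniform key. A single history-dependent policy can read the label and play optimally for the corresponding key. Thus $\operatorname{Regret}(T)=\operatorname{DRegret}(T)$ for every choice of keys.

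The key of a phase is independent of all earlier data, so Lemma 7 applies to the first $n$ episodes of each phase. The remaining episodes contribute nonnegative regret. Since $\Gamma n\ge T/2$, the expected regret averaged over the keys is at least

$$\frac{\Gamma n\gamma}{16}\ge\frac{\lambda^2}{96}\,T\,(T/\Gamma)^{\alpha-1}.$$

Some fixed choice of keys attains this bound. ∎

## A.5 Proof of Theorem 3

If $\eta>1/H$, then $KT^\beta\ge HT$ as in A.3, and both claims are trivial. Assume $\eta\le1/H$.

**A property of the index rule.** Suppose some learner has index at least $v\in[0,H]$ at all times. Every learner then had index at least $v$ when it was last selected. So the final counts satisfy $Y_j\ge(n_j-1)v-U$ for every $j$. Summing over learners gives

$$\sum_jY_j\ge Tv-(M+1)(U+H).\tag{9}$$

We also use the maximal Azuma–Hoeffding inequality. For any one learner, with probability at least $1-1/T$, its cumulative reward never falls more than $H\sqrt{T\log T}\le KT^\beta$ below the sum of its conditional means.

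**Part (b).** Each episode of learner $0$ has conditional mean at least $v_0$, and we may assume $v_0\ge0$. Its index therefore stays above $v_0$ with probability at least $1-1/T$. By (9), the expected total reward is at least $Tv_0-(M+1)(U+H)-H$.

**Part (a).** Let $m\ge1$ be the least integer with $\lambda\le\lambda_m$. Since $A^M\ge T$, we have $\lambda_M=1$ and so $m\le M$. Either $m=1$, or $(A/\lambda)^{m-1}<T^\beta$. In the latter case $\lambda>0$ and $A=(A/\lambda)^{\kappa/(1+\kappa)}$. In both cases,

$$A^{m-1}\le T^{\beta\kappa/(1+\kappa)} .$$

The attacker is fixed, so the episodes of learner $m$ form an initial segment of a standalone run of FADE$(\lambda_m,\eta)$. Apply Lemma 5 with $\Gamma=1$, leakage bound $\lambda_m$ and window parameter $m$. Using $\lambda_m^m\le A^mT^{-\beta}$ and $H^2S^{3/2}A\le K$, we obtain

$$F\le115KA^{m-1}T^{-\beta}\le115KT^{-\beta/(1+\kappa)} .$$

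Let $V_*$ be the optimal value against the attacker. With probability at least $1-3/T$, at all times,

$$Y_m\ge n_m(V_*-F)-\iota/\eta-2H-KT^\beta\ge n_m(V_*-F)-U .$$

So (9) applies with $v=(V_*-F)_+$. The expectation of $\sum_jY_j$ is the expected total reward. Hence

$$\mathbb E[\operatorname{Regret}(T)]\le TF+(M+1)(U+H)+3H,$$

which is the claimed bound. ∎

## A.6 Proof of Theorem 4

Use the construction of A.4 with $j=0$. Let $m\ge1$ be the least integer with

$$\lambda^{2m}\le1/2\qquad\text{and}\qquad(A/\lambda)^m\ge32R .$$

The horizon has the stated size. Since $A/\lambda=\lambda^{-(1+\kappa)}$, the same three cases as in A.4 give $\gamma\ge\lambda^2R^{-1/(1+\kappa)}/32$.

The attacker $\nu^0$ has zero leakage. If the expected regret against it is at most $R$, the first part of Lemma 7 with $n=T$ gives $\mathbb E_0N\le4R/\gamma$. Therefore

$$\gamma^2\,\mathbb E_0N\le4R\lambda^m\le A^m/8 .$$

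By the second part of Lemma 7, some $\nu^k$ causes expected regret at least

$$\frac{\gamma T}{16}\ge\frac{\lambda^2}{512}\,T\,R^{-1/(1+\kappa)} .\qquad∎$$
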